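# Estimation of the Bayes Risk from Noisy Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the Bayes risk of a two-class problem can be estimated when the training features carry additive noise of known distribution. The feature density is bounded. The difference of the weighted class densities is Hölder of order $s$, is positive only inside a fixed cube, and has margin exponent $\alpha\in[0,1]$. For ordinary smooth noise of order $\beta\ge0$ the minimax rate is found up to constant factors, except when $d=s\alpha=1$. It is the sum of

$$\left[(\log n/n)^{s/(2s+2\beta+d)}/\log n\right]^{1+\alpha}$$

and a dimension-free term, which equals $n^{-(s+1)/(2s+2\beta+1)}$ for $\beta>1/2$. For some parameters the Bayes risk can therefore be estimated faster than it can be attained, and for others only polynomially slower. Normal noise is treated for $s\alpha\ne1$. The method also closes the logarithmic gap left by Lepski, Nemirovski and Spokoiny for the $L_1$ norm of a Hölder signal in white noise.

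## 1 Introduction

The designer of a recognition system needs to know how often it will err, and how often the best possible system would. If the training features were recorded by an inaccurate sensor, error counting answers neither question, because it measures performance on noisy patterns. Pawlak and Siu [1] constructed a deconvolution kernel rule which converges to the Bayes rule for clean patterns. They left open the assessment of performance from distorted data. Later work, notably [2], gave minimax rates for the excess risk.

Estimation of the Bayes risk is difficult even without noise. No rate holds for all distributions [3]; see [4] for estimates under smoothness assumptions. The task is essentially to estimate an $L_1$ norm. For a univariate Hölder signal in white noise, Lepski, Nemirovski and Spokoiny [5] obtained the rate $(n\log n)^{-s/(2s+1)}$, with a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee [6] proved that rate optimal on Nikolskii–Besov balls with a finite integrability index. Related results for vectors and discrete distributions are in [7], [8]. We know of no earlier result which closes the gap on Hölder balls, or which gives the minimax rate for the Bayes risk with noisy features.

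Both questions are answered here, the second for the model specified below. It turns out that the familiar replacement of $n$ by $n\log n$ is not optimal on Hölder classes. The better rate comes from an expansion whose degree decreases geometrically from coarse to fine scales.

### 1.1 Statistical Assessment Problem

Let $\mathbf X\in R^d$ have density $p$, let $\theta\in\{-1,1\}$ be its class, and put $f(x)=p(x)E(\theta\mid\mathbf X=x)$. If a rule $\psi$ chooses class $1$ on the set $B$, its risk and the Bayes risk are

$$R(\psi)=\mathbf P(\theta=1)-\int_Bf,\qquad R^*=\mathbf P(\theta=1)-\int f_+ . \tag{1.1}$$

Write $Q=[-1,1]^d$, and $|B|$ for Lebesgue measure. For $s>0$ and $0\le\alpha\le1$, let $\mathcal P$ consist of the distributions satisfying the following conditions.

**(a)** $p\le L$, and $f$ has Hölder norm of order $s$ at most $L$. This norm controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants of order $s-\lceil s\rceil+1$ of the highest ones.

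**(b)** The Bayes region $G=\{f>0\}$ is contained in $Q$.

**(c)** $|\{x\in Q:|f(x)|\le t\}|\le Lt^\alpha$ for all $t>0$.

Throughout, $L$ is a fixed, sufficiently large constant. Condition (c) is the margin condition of [9], and it is void for $\alpha=0$. A Lipschitz function which changes sign inside $Q$ cannot satisfy it with $\alpha>1$.

The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$ and of the distribution in $\mathcal P$. Summing (c) over dyadic levels gives

$$\int_Q(1+|f|/t)^{-2}\lesssim t^\alpha . \tag{1.2}$$

### 1.2 Assessment with imperfect data

We observe $n$ independent copies of $(\theta,\tilde{\mathbf X})$, where $\tilde{\mathbf X}=\mathbf X+\varepsilon$ and $\varepsilon$ is independent of $(\theta,\mathbf X)$. Fourier transforms are denoted by $\phi$. Unless stated otherwise, the noise is ordinary smooth of order $\beta\ge0$: with $r=\lfloor d/2\rfloor+1$,

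$$|\phi_\varepsilon(t)|\gtrsim(1+\|t\|)^{-\beta},\qquad |\partial^k\phi_\varepsilon(t)|\lesssim(1+\|t\|)^{-\beta}\quad(0\le|k|\le r). \tag{1.3}$$

An example is $\phi_\varepsilon(t)=(1+\|t\|^2)^{-\beta/2}$, where $\beta=0$ means no noise. The upper bounds use only the first inequality in (1.3), and the lower bounds only the second.

Put $\ell=\log n$ and

$$h_n=(\ell/n)^{1/(2s+2\beta+d)},\qquad \delta_n=n^{-1/(2s+2\beta+1)} .$$

The results are expressed through the two rates

$$a_n=\frac{h_n^s}{\ell},\qquad e_n=\begin{cases}n^{-1/2},&\beta<1/2,\\ (\ell/n)^{1/2},&\beta=1/2,\\ \delta_n^{s+1},&\beta>1/2.\end{cases}$$

## 2 Assessment of a Given Classifier

Fix an even Schwartz kernel $W$ with $\phi_W(t)=1$ for $\|t\|\le1/2$ and $\phi_W(t)=0$ for $\|t\|\ge1$. For a bandwidth $0<b\le1$ define the deconvolution statistic

$$\xi_x^b(\theta,z)=\theta\,(2\pi)^{-d}\int e^{it\cdot(z-x)}\frac{\phi_W(bt)}{\phi_\varepsilon(t)}\,dt .$$

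Its mean is $f_b(x)=(f*W_b)(x)$, where $W_b=b^{-d}W(\cdot/b)$.

Let $P$ be the law of $(\theta,\tilde{\mathbf X})$ and $\|\cdot\|_P$ the norm of $L_2(P)$. The density of $\tilde{\mathbf X}$ is at most $L$, so Plancherel's formula gives

$$\Big\|\int u(x)\xi^b_x\,dx\Big\|_P^2\lesssim\int_{\|t\|\le1/b}|\phi_u(t)|^2(1+\|t\|)^{2\beta}dt . \tag{2.1}$$

The same formula, and the vanishing moments of $W$, yield

$$\sup|f_b-f|\lesssim b^s,\qquad\|\xi_x^b\|_P\lesssim b^{-\beta-d/2},\qquad\Big\|\int u(x)\xi_x^b\,dx\Big\|_P\lesssim b^{-\beta}\|u\|_2 . \tag{2.2}$$

Call $B\subset Q$ *$\gamma$-regular* if $|B\triangle(B+a)|\lesssim\|a\|^\gamma$ for all $a\in R^d$. Sets of bounded perimeter are 1-regular.

**Lemma 1.** *If $B$ is $\gamma$-regular, then on $\mathcal P$*

$$\Big|\int_B(f_b-f)\Big|\lesssim b^{s+\gamma},\qquad\Big\|\int_B\xi_x^b\,dx\Big\|_P^2\lesssim\sum_{1\le2^j\le1/b}2^{j(2\beta-\gamma)} .$$

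*Proof.* Take an even Schwartz function $V$ with $\phi_V(0)=0$ and $\phi_V=1$ on $1/2\le\|t\|\le2$. Since $\int V=0$, regularity gives $\|\mathbf 1_B*V_b\|_1\lesssim b^\gamma$. This convolution is bounded, so also $\|\mathbf 1_B*V_b\|_2^2\lesssim b^\gamma$. The second claim follows by splitting (2.1) into dyadic annuli.

Convolution with $V_b$ leaves $f_b-f_{b/2}$ unchanged. Hence

$$\Big|\int_B(f_b-f_{b/2})\Big|\le\|\mathbf 1_B*V_b\|_1\sup|f_b-f_{b/2}|\lesssim b^{s+\gamma}.$$

Summing over $b,b/2,b/4,\dots$ proves the first claim. ∎

**Theorem 1.** *Assume (1.3), and let $\psi$ be a fixed rule with a 1-regular region $B\subset Q$. Then $R(\psi)$ can be estimated with mean absolute error $\lesssim e_n$, uniformly on $\mathcal P$.*

*Proof.* Use the sample mean of $\mathbf 1(\theta=1)-\int_B\xi_x^{\delta_n}dx$ and apply Lemma 1. ∎

This rate does not involve $d$. For $d=1$ it is familiar from the deconvolution of distribution functions [10], [11]. The next lemma shows that the unknown Bayes region is automatically regular.

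**Lemma 2.** *Uniformly on $\mathcal P$, the set $G$ is $\gamma$-regular with $\gamma=\min(1,s\alpha)$ if $s\alpha\ne1$, and with any $\gamma<1$ if $s\alpha=1$.*

*Proof.* We may assume $0<\|a\|<1$. Let $I$ be the intersection of $Q$ with a line parallel to $a$, and let $\mu_I(t)$ be the length of $\{x\in I:|f(x)|\le t\}$.

Call a subinterval of $I$ crowded if it contains at least $\lceil s\rceil$ zeros of $f$. By Rolle's theorem and (a), $|f|\le Cv^s$ on a crowded interval of length $v$.

Starting from $I$, bisect every crowded interval longer than $\|a\|$. At most $\mu_I(Cv^s)/v$ intervals of length $v$ are bisected. The number of final intervals is therefore

$$\lesssim1+\int_{\|a\|}^{4\sqrt d}\mu_I(Cv^s)v^{-2}dv .$$

Each final interval has fewer than $\lceil s\rceil$ zeros or has length at most $\|a\|$. If exactly one of the points $x,x-a$ of the line belongs to $G$, then $x$ is within $\|a\|$ of a zero in $I$ or of an endpoint of $I$. Integrating over the lines and using (c), we obtain

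$$|G\triangle(G+a)|\lesssim\|a\|\Big(1+\int_{\|a\|}^{4\sqrt d}v^{s\alpha-2}dv\Big).\qquad∎$$

## 3 Assessment of the Bayes Rule

The main result is the following. The infimum is taken over all estimates based on the noisy training set.

**Theorem 2.** *Let $s>0$ and $0\le\alpha\le1$, assume (1.3), and exclude the case $d=s\alpha=1$. Then*

$$\inf_{\hat R}\ \sup_{\mathcal P}\ E|\hat R-R^*|\asymp a_n^{1+\alpha}+e_n .$$

The term $e_n$ is the cost of integrating $f$ over the Bayes region, and $a_n^{1+\alpha}$ is the cost of not knowing that region. The upper bound is proved in this section and the lower bound in Section 4.

As in [5], we replace $y_+$ by an analytic function and estimate the resulting functional without bias. The use of different resolutions in different terms of an expansion has a precedent for smooth functionals in [12].

### 3.1 A multiscale expansion

Let $K$ be an even Schwartz function on $R$, with $\phi_K(0)=1$ and $\phi_K$ supported in $[-1,1]$. Put $F(y)=\int(y-w)_+K(w)dw$, so that $F''=K$. Then

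$$\begin{aligned}|F(y)-y_+|+|F'(y)-\mathbf 1(y>0)|&\lesssim(1+|y|)^{-2},\\ |F^{(k)}(y)|&\lesssim2^k(1+|y|)^{-2}\quad(k\ge2).\end{aligned} \tag{3.1}$$

The first bound uses $\int K=1$ and $\int wK(w)dw=0$. The second follows from two integrations by parts in the Fourier inversion formula.

Fix a small $\kappa\in(0,1)$ and a bandwidth $b_0\in[h_n,1]$. Let $J$ be the largest integer with $2^{Js}\le\kappa\ell$, and put

$$b_j=2^{-j}b_0\quad(0\le j\le J),\qquad\tau=b_J^s\asymp b_0^s/\ell .$$

Choose one more bandwidth $b_{J+1}=b_*\le b_J$, and define

$$\zeta^0_x=\xi_x^{b_0}/\tau,\qquad\zeta_x^j=(\xi_x^{b_j}-\xi_x^{b_{j-1}})/\tau\quad(1\le j\le J+1).$$

Let $y_j(x)$ be the mean of $\zeta_x^j$. Then $\sum_jy_j=f_{b_*}/\tau$. By (2.2), there is $A\ge1$, independent of $\kappa$, such that

$$|y_j|\le A_j:=A2^{(J-j)s}\quad(1\le j\le J),\qquad|y_{J+1}|\le A_{J+1}:=A. \tag{3.2}$$

Give scale $j$ the degree $m_j=\lceil20A_j\rceil$ for $1\le j\le J$, and put $m_{J+1}=1$. Define

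$$H(y)=\sum_{k_1=0}^{m_1}\cdots\sum_{k_{J+1}=0}^{m_{J+1}}F^{(k_1+\dots+k_{J+1})}(y_0)\prod_{j=1}^{J+1}\frac{y_j^{k_j}}{k_j!}. \tag{3.3}$$

**Lemma 3.** *Under (3.2), with $S=\sum_{j=0}^{J+1}y_j$, we have $|H(y)-S_+|\lesssim(1+|S|)^{-2}$, uniformly in $J$ and $y_0$.*

*Proof.* Put

$$\Pi_j(v)=e^{-ivy_j}\sum_{k=0}^{m_j}\frac{(ivy_j)^k}{k!},\qquad\Pi=\prod_{j=1}^{J+1}\Pi_j .$$

We have $\Pi_j(0)=1$ and $\Pi_j'(v)=-iy_je^{-ivy_j}(ivy_j)^{m_j}/m_j!$. Thus for complex $|v|\le2$ and $j\le J$,

$$|\Pi_j(v)-1|\le2A_je^{2A_j}(2eA_j/m_j)^{m_j}\le e^{-A_j}.$$

The sum of these bounds is at most a constant, and $\Pi_{J+1}$ is bounded on the same disc. So $\Pi$ is bounded there.

Since $\Pi(0)=1$ and $\Pi'(0)=0$, the function $(1-\Pi(v))/v^2$ is entire. The maximum principle and Cauchy's estimates bound it and its first two derivatives on $[-1,1]$.

Now

$$H(y)-F(S)=\frac1{2\pi}\int\phi_K(v)\frac{1-\Pi(v)}{v^2}e^{ivS}dv,$$

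because both sides have the same second derivative in $y_0$ and tend to zero as $y_0\to-\infty$. Two integrations by parts and (3.1) complete the proof. ∎

### 3.2 The estimate and its error

Use the first $N$ observations, where $N$ is an independent Poisson variable with mean $n'=n/2$. The final estimate is truncated to $[0,1]$ and $\mathbf P(N>n)$ is exponentially small. We may therefore argue as if the sample were unlimited.

For bounded complex $u$ put

$$\mathcal E(u)=\prod_{i\le N}\big(1+u(\theta_i,\tilde{\mathbf X}_i)/n'\big).$$

Conditioning on $N$ gives

$$E\,\mathcal E(u)=e^{Pu},\qquad E\,\mathcal E(u)\mathcal E(v)=e^{Pu+Pv+P(uv)/n'}. \tag{3.4}$$

Hence $\partial_t^q\mathcal E(t\cdot\zeta_x)$ is unbiased for $y^qe^{t\cdot y}$ at $y=y(x)$.

The function $H$ is a finite sum of integrals of such functions, with $t$ in a compact set. This follows from (3.3), the Fourier representation of $K$, and

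$$F(y)=F(0)+F'(0)y+y^2\int_0^1(1-w)K(wy)\,dw .$$

By linearity we obtain a real unbiased estimate $\hat H(x)$ of $H(y(x))$. Put

$$T=\tau\int_Q\hat H(x)\,dx .$$

Our estimate of $R^*$ is the frequency of class 1 minus $T$, truncated to $[0,1]$.

**Lemma 4.** *There is $C$, independent of $\kappa$, such that for large $n$, on $\mathcal P$,*

$$\begin{aligned}E\Big|T-\int_Qf_+\Big|\lesssim{}&\Big(\frac{b_0^s}{\ell}\Big)^{1+\alpha}+\Big|\int_G(f_{b_*}-f)\Big|\\&+n^{-1/2}\Big\|\int_G\xi_x^{b_*}dx\Big\|_P+n^{C\kappa-1/2}\,b_0^{s\alpha/2}\,b_*^{-\beta}.\end{aligned}$$

*Proof. Bias.* We have $|f_{b_*}-f|\lesssim\tau$. Lemma 3 and (1.2) give

$$\Big|ET-\int_Q(f_{b_*})_+\Big|\lesssim\tau^{1+\alpha}.$$

Moreover, for every $b$,

$$|(f_b)_+-f_+-\mathbf 1_G(f_b-f)|\lesssim b^s\,\mathbf 1(|f|\le Cb^s). \tag{3.5}$$

Together with (c), these bounds account for the first two terms.

*Variance formula.* Define an element of $L_2(P^k)$ by

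$$H_k(x)=\sum_{j_1,\dots,j_k}\partial_{j_1}\cdots\partial_{j_k}H(y(x))\ \zeta_x^{j_1}\otimes\dots\otimes\zeta_x^{j_k}.$$

Then

$$\operatorname{Var}T=\tau^2\sum_{k\ge1}\frac1{k!\,n'^k}\Big\|\int_QH_k(x)\,dx\Big\|^2 . \tag{3.6}$$

Indeed, for two exponential functions the corresponding covariance identity is the power series of $e^{P(uv)/n'}-1$ in (3.4). The series converges locally uniformly in the parameters, so it may be differentiated and integrated in them. Formula (3.6) is an instance of the Fock space isometry [13].

*Localization.* For a multi-index $q=(q_0,\dots,q_{J+1})\ne0$ write

$$\partial^qH(y(x))=\mathbf 1(|q|=1)\,\mathbf 1_G(x)+U_q(x).$$

Here $U_q=0$ unless $q_j\le m_j$ for all $j\ge1$. Differentiating (3.3) and applying (3.1), we find

$$|U_q|\lesssim2^{|q|}e^{2\sum_jA_j}(1+|y_0|)^{-2}+\mathbf 1(|f|\le Cb_0^s).$$

Now $\sum_jA_j\le C\kappa\ell$, and $(1+|y_0|)^{-2}\lesssim(1+|f|/b_0^s)^{-2}$. By (1.2),

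$$\|U_q\|_{L_2(Q)}\lesssim2^{|q|}n^{C\kappa}b_0^{s\alpha/2}. \tag{3.7}$$

We bound the square root of (3.6) by the triangle inequality. The contributions of $\mathbf 1_G$ telescope over $j$ and give the third term of the lemma.

*The remaining terms.* Suppose that two families of Hilbert space vectors satisfy $\|\int u(x)\zeta_xdx\|\le B_1\|u\|_2$ for all $u$, and $\|\chi_x\|\le B_2$. Expanding $\chi_x$ in an orthonormal basis shows that

$$\Big\|\int u(x)\,\zeta_x\otimes\chi_x\,dx\Big\|\le B_1B_2\|u\|_2 .$$

Apply this to each tensor product in $H_k$, taking for $\zeta_x$ a factor with the highest index. By (2.2), $B_1\lesssim b_*^{-\beta}/\tau$. Since $q_{J+1}\le1$, all other factors have index $j\le J$. For these, with $D=\beta+d/2$, the condition $b_0\ge h_n$ gives

$$\|\zeta_x^j\|_P/\sqrt{n'}\le v_j:=C\kappa\sqrt\ell\,2^{jD}.$$

Also $v_j\ge1$ for large $n$.

Each $q$ occurs $|q|!/q!$ times in $H_{|q|}$. By (3.7), the total contribution of the functions $U_q$ is therefore

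$$\lesssim n^{C\kappa-1/2}b_0^{s\alpha/2}b_*^{-\beta}\,\Sigma,\qquad\Sigma=\sum_q\frac{\sqrt{|q|!}}{q!}\,2^{|q|}\prod_{j=0}^Jv_j^{q_j},$$

where the sum is restricted by $q_j\le m_j$ for $j\ge1$.

To bound $\Sigma$ we use three inequalities:

- $|q|!/q!\le\prod_j2^{(j+1)q_j}$, by the multinomial theorem;
- $2^{j(D+1/2)q_j}\le2^{j(D+1)m_j}\,2^{-jq_j/2}$ for $1\le j\le J$;
- $\sum_kz^k/\sqrt{k!}\le\sqrt2\,e^{z^2}$ for $z\ge0$, by the Cauchy–Schwarz inequality.

They factorize the sum and give

$$\Sigma\lesssim2^J\exp\Big(C\sum_{j=1}^Jjm_j+C\kappa^2\ell\sum_{j=0}^J2^{-j}\Big).$$

Since $m_j\le21A\kappa\ell\,2^{-js}$ and $2^J\le\ell^{1/s}$, we conclude that $\Sigma\lesssim n^{C\kappa}$. ∎

The last step shows why the degrees must decrease. A common degree of order $\log n$ would make $\sum_jjm_j$ of larger order than $\log n$.

*Proof of the upper bound in Theorem 2.* Insert Lemmas 1 and 2 into Lemma 4. The class frequency adds an error of order $n^{-1/2}$.

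*Case $s\alpha\le1$.* Here $s\alpha<d$. Take $b_0=h_n$ and $b_*=h_n^{1+\eta}$ for a small $\eta>0$, and take $\gamma\ge s\alpha-\eta^2$ in Lemma 2.

The first term is $a_n^{1+\alpha}$. The second is of smaller order, because $(1+\eta)(s+\gamma)>s(1+\alpha)$. Since $n^{-1}h_n^{-2\beta}\le h_n^{2s+d}$, the squares of the other two terms are

$$\lesssim n^{-1}+h_n^{2s+d+s\alpha-C(\eta+\kappa)} .$$

For small $\eta$ and $\kappa$ this exponent exceeds $2s(1+\alpha)$, as required.

*Case $s\alpha>1$.* Put $\lambda=s(1+\alpha)/(s+1)$, so that $1<\lambda<s\alpha$. Take $b_0=h_n$ if $d\ge2$, and $b_0=\delta_n^{1/\lambda}$ if $d=1$. In both cases let

$$b_*=\max\big\{\delta_n,\ (b_0^s/\ell)^{(1+\alpha)/(s+1)}\big\}.$$

Both $b_*/b_0$ and $b_0^{s\alpha}/b_*$ tend to zero polynomially. In particular, $b_*\le b_J$ for large $n$.

Now $\gamma=1$, so the first two terms are $\lesssim b_*^{s+1}\lesssim a_n^{1+\alpha}+e_n$. The third is $\lesssim e_n$ because $b_*\ge\delta_n$. For small $\kappa$ the fourth is $\lesssim n^{-1/2}b_*^{1/2-\beta}\lesssim e_n$. ∎

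## 4 Limits of Accuracy

In this section the feature density is $p(x)=c(1+\|x\|^2)^{-r}$. Every $f$ with $|f|\le p/2$ defines a classification problem, with noisy law $P_f$.

The density of $\tilde{\mathbf X}$ is $\gtrsim p$. If $P_\varepsilon$ denotes the law of the noise, then for two such problems

$$\chi^2(P_{f+u},P_f)\lesssim\int(u*P_\varepsilon)^2(z)(1+\|z\|^2)^rdz\lesssim I(u):=\sum_{|k|\le r}\|\partial^k(\phi_u\phi_\varepsilon)\|_2^2 . \tag{4.1}$$

All perturbations $u$ below have integral zero. By (1.1), they affect $R^*$ only through $\int f_+$.

Call a nonzero $g\in C_c^\infty$ a *wavelet* if $\phi_g$ vanishes at the origin to order greater than $r+\beta$. Let $x_0\in Q$, write $x=(x_1,x')$, and fix $\chi\in C_c^\infty(R^{d-1})$, with $\chi=1$ if $d=1$. Leibniz's rule, (1.3) and a change of variables give

$$I\big(g((x-x_0)/b)\big)\lesssim b^{2\beta+d},\qquad I\big(g(x_1/b)\chi(x')\big)\lesssim b^{2\beta+1}, \tag{4.2}$$

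for wavelets on $R^d$ and on $R$, respectively.

### 4.1 A flat part of the discriminant function

The margin condition restricts the size of any region where $f$ is nearly zero. The next lemma supplies such a region. A small shift makes (c) hold at all levels, whatever the shape of the perturbation.

**Lemma 5.** *Let $s\alpha<d$ and fix $c_1\in(0,1)$. For small $\tau>0$ there is a function $f^\tau\le0$, vanishing on the ball $B$ of radius $\rho=\tau^{\alpha/d}/8$ about the origin, with the following property.*

*Suppose $u$ has Hölder norm $\lesssim1$, $|u|\le p/8$, and $|u|\lesssim\tau p$ outside $B$. Then $f^\tau+u-wp$ defines a problem for every $w\in[0,c_1\tau]$. For $L$ large enough, this problem belongs to $\mathcal P$ for all $w$ outside a set of relative measure at most $1/100$.*

*Proof.* Let $\vartheta$ be smooth and positive away from the origin, at most $1/4$, equal to $\|x\|^s/4$ for $\|x\|\le1/2$, and constant for $\|x\|\ge1$. Let $0\le\omega\le1$ be smooth, equal to zero on the unit ball and to one outside the ball of radius 2. Put

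$$f^\tau(x)=-p(x)\vartheta(x)\omega(x/\rho).$$

By scaling, its Hölder norm is bounded uniformly in $\rho$. For $\tau\le t\le1$,

$$|\{x\in Q:|f^\tau|\le t\}|\lesssim\rho^d+t^{d/s}\lesssim t^\alpha .$$

Thus $f=f^\tau+u-wp$ satisfies $|f|\le p/2$, conditions (a) and (b), and condition (c) for $t\ge\tau$.

For $t<\tau$, the set in (c) lies in $B'=\{x\in Q:|f^\tau|\le C\tau\}$, and $|B'|\lesssim\tau^\alpha$. Let $\mu$ be the image of Lebesgue measure on $B'$ under $(f^\tau+u)/p$. The set in (c) has measure at most $\mu[w-Ct,w+Ct]$.

By the Hardy–Littlewood maximal inequality, outside a set of $w$ of length $c_1\tau/100$ this quantity is $\lesssim t|B'|/\tau$ for all $t$ simultaneously. Finally, $t\tau^{\alpha-1}\le t^\alpha$ because $\alpha\le1$. ∎

*Proof of the lower bound $a_n^{1+\alpha}$ when $s\alpha<d$.* We use the moment matching method of [5], [7]. It rests on the following consequence of Bernstein's theorem, proved there. For each integer $M\ge1$ there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $M$ and

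$$\int|\sigma|\,d\pi_1-\int|\sigma|\,d\pi_0\ge c/M .$$

Take $M=\lceil C_1\ell\rceil$, $b=h_n$ and $\tau=a_n$. Place $m\asymp\tau^\alpha b^{-d}$ disjoint cubes of side $b$ in $B$, with centres $x_j$. The number $m$ grows polynomially, and $m\le n$. For a wavelet $g$ supported in $[-1/2,1/2]^d$ put

$$u_\sigma(x)=b^s\sum_{j=1}^m\sigma_jg((x-x_j)/b),\qquad f_\sigma=f^\tau+u_\sigma-wp .$$

By Lemma 5 and Fubini's theorem we can fix $w$ so that $f_\sigma$ gives a member of $\mathcal P$ with probability at least $0.98$ under each of the priors $\pi_0^m$ and $\pi_1^m$.

We have

$$\int(f_\sigma)_+=\tfrac12\|g\|_1b^{s+d}\sum_j|\sigma_j|+O(c_1\tau mb^d).$$

Choose $c_1$ small relative to $1/C_1$. By Chebyshev's inequality, the two priors place $R^*$, with probability tending to one, in two intervals at distance $\gtrsim mb^{s+d}/M\asymp a_n^{1+\alpha}$.

To compare the two mixtures of sample distributions, change the prior one coordinate at a time. Fix all coordinates but the $j$th. Relative to $\sigma_j=0$, the likelihood ratio is

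$$\prod_{i\le n}\big(1+\sigma_jv(\theta_i,\tilde{\mathbf X}_i)\big),$$

where $Ev=0$ and $Ev^2\le C\ell/n$ by (4.1) and (4.2). The squared $L_2$ distance between its averages under $\pi_0$ and $\pi_1$ is

$$\sum_{k>M}\binom nk(Ev^2)^k\Big(\int\sigma^kd(\pi_1-\pi_0)\Big)^2\le4\sum_{k>M}\frac{(C\ell)^k}{k!}\le n^{-4},$$

if $C_1$ is large. The choice of $C_1$ does not depend on $c_1$ or $L$.

The total variation distance between the full mixtures is thus at most $mn^{-2}\to0$. Under one of the priors, any estimate falls on the wrong side of the midpoint between the two intervals with probability at least $1/2-o(1)$. Removing the exceptional events, of probability $0.02+o(1)$, proves the bound. ∎

### 4.2 A steep part of the discriminant function

*Proof of the lower bound $e_n$ when $s\ge1$ or $\beta<1/2$.* Choose a smooth $f_0$ with $|f_0|\le p/4$, such that $f_0/p$ is a negative constant outside the unit ball. Require also that zero is a regular value of $f_0$, and that $\{f_0>0\}$ agrees with $\{x_1>0\}$ near the origin.

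Finitely many boxes cover the zero set, with some partial derivative bounded away from zero on each. Therefore (c) holds for $f_0+u$ whenever $u$ is small in $C^1$.

Take a wavelet $g$ on $R$ with $\int_0^\infty g>0$, and a nonzero $\chi\ge0$, both with small supports. For a small $c>0$ put

$$u(x)=c\,\chi(x')\cdot\begin{cases}n^{-1/2}g(x_1),&\beta<1/2,\\ (n\ell)^{-1/2}\sum_{1\le2^j\le1/\delta_n}2^jg(2^jx_1),&\beta=1/2,\\ \delta_n^s\,g(x_1/\delta_n),&\beta>1/2.\end{cases}$$

The Hölder and $C^1$ norms of $u$ are $\lesssim c$, so $f_0$ and $f_0+u$ give members of $\mathcal P$.

We have $nI(u)\lesssim c^2$. For $\beta\ne1/2$ this is (4.2). For $\beta=1/2$ it follows from

$$\sum_{1\le 2^j\le1/\delta_n}|\phi_g^{(k)}(2^{-j}t)|\lesssim\min\{1,(\delta_n|t|)^{-1}\},\qquad k\le r,$$

since the square of this bound has integral $\lesssim\ell$ against $(1+|t|)^{-1}dt$.

In all three cases

$$\int(f_0+u)_+-\int(f_0)_+\ge\int_{\{f_0>0\}}u\gtrsim c\,e_n .$$

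Le Cam's two-point inequality gives the bound. ∎

These two bounds complete the proof of Theorem 2. If $s\alpha\ge d$, then $s\ge1$ and

$$a_n^{1+\alpha}\le n^{-(s+d)/(2s+2\beta+d)}\le e_n .$$

If $s<1$ and $\beta\ge1/2$, then $s\alpha<d$ and $e_n=o(a_n^{1+\alpha})$.

## 5 Comparison with Learning and Other Noise Models

We first compare assessment with learning. Let $\psi_n$ be the deconvolution kernel rule of [1], restricted to $Q$. It chooses class 1 at those $x\in Q$ where the sample mean $\hat f(x)$ of $\xi_x^b$ is positive, with $b=n^{-1/(2s+2\beta+d)}$. The following benchmark comes from the standard arguments of [14].

**Proposition 1.** *Under (1.3), $\sup_{\mathcal P}\{ER(\psi_n)-R^*\}\lesssim n^{-s(1+\alpha)/(2s+2\beta+d)}$. If $s\alpha<d$, no rule has a better rate on $\mathcal P$.*

*Proof.* From (2.2) and $|\xi^b_x|\lesssim b^{-\beta-d}$ we get $E|\hat f(x)-f(x)|^4\lesssim b^{4s}$. By (1.2), the expected excess risk is

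$$\lesssim\int_Q|f|\min\{1,(b^s/|f|)^4\}\lesssim b^{s(1+\alpha)}.$$

For the converse use Section 4.1 with this $b$, with amplitude $\tau=cb^s$, and with independent fair signs $\sigma_j$. For small $c$, changing one sign moves the sample distribution by at most $1/2$ in total variation.

For any learned region $\hat B$, the quantity $\int(u_\sigma)_+-\int_{\hat B}u_\sigma$ then lies in $[0,\|u_\sigma\|_1]$ and has mean at least $\|u_\sigma\|_1/4\asymp\tau^{1+\alpha}$. It bounds the excess risk from below, up to $O(c_1\tau^{1+\alpha})$. Taking $c_1$ small and discarding the event of probability $0.02$ proves the claim. ∎

For $s=2$ and $\alpha=0$, the smoothness setting of [1], the Bayes risk can be approached at the rate $n^{-2/(4+2\beta+d)}$ and no faster. By Theorem 2 it can be estimated at the strictly better rate

$$n^{-2/(4+2\beta+d)}(\log n)^{-(2+2\beta+d)/(4+2\beta+d)} .$$

When $s\alpha>1$ and $\beta$ is large, the order is reversed. For instance, if $s=d=\beta=2$ and $\alpha=1$, the excess risk of $\psi_n$ is $O(n^{-2/5})$, while the minimax error in estimating $R^*$ is of order $n^{-1/3}$. By the triangle inequality, $R(\psi_n)$ itself then cannot be estimated with error $o(n^{-1/3})$ uniformly on $\mathcal P$.

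Normal noise does not satisfy (1.3). The change of regime at $s\alpha=1$ appears there as well.

**Theorem 3.** *Let $\varepsilon$ be standard normal, $s>0$, $0\le\alpha\le1$ and $s\alpha\ne1$. Then*

$$\inf_{\hat R}\ \sup_{\mathcal P}\ E|\hat R-R^*|\asymp(\log n)^{-(s+\min(1,s\alpha))/2}.$$

*Proof.* For the upper bound, estimate $\int f_+$ by $\int_Q\hat f_+$ with $b=(2/\ell)^{1/2}$. The variance of $\hat f(x)$ is $\lesssim b^{-d}n^{-1/2}$, which is negligible. The deterministic error is bounded by (3.5), Lemma 2 and the first part of Lemma 1, none of which involves the noise.

For the lower bound put $b=(4\ell)^{-1/2}$. Both perturbations below have spectrum in $\|t\|\ge1/b$, so (4.1) gives $n\chi^2\to0$.

If $s\alpha<1$, use Lemma 5 with $\tau=b^s$ and

$$u(x)=b^s\chi_0(x)\cos(2x_1/b).$$

Here $\chi_0$ is a Schwartz function with spectrum in the unit ball and $\chi_0\ge1/2$ for $\|x\|\le1/8$. Choose $w$ admissible both for $u$ and for $0$. Since $\rho/b\to\infty$, the two Bayes risks differ by $\gtrsim\tau^{1+\alpha}$ when $c_1$ is small.

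If $s\alpha>1$, use $f_0$ from Section 4.2 and $u=b^s\chi(x')g(x_1/b)$. Here $g$ is a Schwartz function with spectrum in $1\le|t|\le2$ and $\int_0^\infty g>0$. The rapid decay of $g$ preserves (b) and gives $\int_{\{f_0>0\}}u\asymp b^{s+1}$.

The two-point inequality finishes both cases. ∎

Finally we return to the $L_1$ problem of [5].

**Theorem 4.** *Suppose that $dY=f\,dx+n^{-1/2}d\mathbb W$ is observed on $Q$, where $d\mathbb W$ is Gaussian white noise and $f$ lies in a Hölder ball of order $s>0$ on $Q$. The minimax mean absolute error for $\int_Q|f|$ is of exact order*

$$(\log n/n)^{s/(2s+d)}/\log n .$$

*Proof.* Let $\xi_x^b\in L_2(Q)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree below $\lceil s\rceil$, on a grid of mesh $\asymp b$. Let $f_b$ be the projection of $f$. Then (2.2) holds on $Q$ with $\beta=0$ and with the norm of $L_2(Q)$.

The statistics

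$$\mathcal E(u)=\exp\Big(\int u\,dY-\frac1{2n}\int u^2\Big)$$

satisfy (3.4), with $\int uf$, $\int uv$ and $n$ in place of $Pu$, $P(uv)$ and $n'$. The proof of Lemma 4 uses the observations only through (2.2) and (3.4). It therefore applies with $\alpha=0$, $b_0=h_n$ and $b_*=b_J$.

The error for $\int_Qf_+$ is $\lesssim a_n+n^{C\kappa-1/2}\lesssim a_n$. Since $\int|f|=2\int f_+-\int f$, the upper bound follows.

For the lower bound take $f=c\,u_\sigma$ from Section 4.1, with $\alpha=\beta=0$ and $c$ small. The one-coordinate likelihood ratios have inner products $\exp(\sigma\sigma'v)$ with $v\lesssim\ell$. The same series bound and the same separation of the priors apply. ∎

For $d=1$ this improves the upper bound of [5] by the factor $(\log n)^{-1/(2s+1)}$.

## 6 Concluding Remarks

The minimax rate for estimating the Bayes risk from noisy features has been determined for two classes under conditions (a)–(c). Assessment and learning have different rates, and either may be the harder task.

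Two borderline cases remain unresolved: $s\alpha=1$ for normal noise, and $d=s\alpha=1$ in Theorem 2. In the latter the lower bound still holds, and applying the upper bound with a slightly smaller $\alpha$ gives the correct power of $n$.

The estimate uses $s$, $\alpha$, $L$ and the law of the noise. Data-driven tuning, efficient computation and the extension to more than two classes are left open.
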